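# A classification of the convex cones with a regular spectral decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a proper cone in a finite-dimensional real vector space. We consider spectral decompositions of $K$ whose frames sum to a fixed unit and are unchanged by order-preserving changes of the spectral values. Such a decomposition is called regular if spectral gaps persist and the spectral idempotents they determine are continuously differentiable. Regularity is necessary for the cone functions $f^K$ to inherit both calmness and continuous differentiability from $f$, and sufficient for them to inherit calmness and $H$-differentiability. We determine all proper cones that have a regular decomposition. They are defined by finitely many inequalities, with a constant pattern of active constraints, built from linear forms, sublinear functions that are $C^1$ away from the origin, and support functions of leaves of an isoparametric foliation. No inner product, orthogonality, duality or symmetry is assumed. The list contains the symmetric, circular and $p$-order cones, and excludes the exponential cone and the copositive cones of order at least two.

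**Keywords** Non-symmetric cone · Spectral decomposition · Calmness · $H$-differentiability · Isoparametric submanifold

**Mathematics Subject Classification** 49J52 · 52A20 · 53C40 · 90C25

## 1 Introduction

Much of the analysis of conic programs rests on a spectral decomposition. For symmetric cones it is supplied by a Euclidean Jordan algebra [6]. The best understood example outside that setting is the circular cone $\mathcal L_\theta=\{(x_1,x_2)\mid \|x_2\|\le x_1\tan\theta\}$. Zhou and Chen [23] decompose a vector with respect to it as

$$
x=(x_1+\|x_2\|\tan\theta)\begin{bmatrix}\cos^2\theta\\ \sin\theta\cos\theta\,\bar x_2\end{bmatrix}+(x_1-\|x_2\|\cot\theta)\begin{bmatrix}\sin^2\theta\\ -\sin\theta\cos\theta\,\bar x_2\end{bmatrix},\tag{1}
$$

where $\bar x_2=x_2/\|x_2\|$. Applying a scalar function $f$ to the two coefficients gives the circular cone function $f^{\mathcal L_\theta}$. Chang, Yang and Chen [4] showed that it inherits continuous differentiability from $f$. Zhou, Chang and Chen [22] did the same for calmness and $H$-differentiability.

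The authors of [22] observe that non-symmetric cones, such as the $p$-order and copositive cones, have to be handled separately for want of a common framework. Decompositions have since been proposed for the $p$-order, power and exponential cones [12,15], and the search for a unified theory is the theme of [14]. This leads to a converse question. *Which cones have a spectral decomposition for which theorems like those of [4,22] can hold?*

We keep only the following features of (1). The frame vectors add up to a fixed vector, the frame survives any change of the coefficients that keeps their order, and the cone consists of the points with nonnegative coefficients. If calmness and continuous differentiability are inherited, such a decomposition is *regular* (Definition 2.2). Every regular decomposition, in turn, transfers calmness and $H$-differentiability (Theorem 3.1).

Our main result, Theorem 6.1, classifies the proper cones with a regular decomposition. For a suitable inner product there is a splitting $V=V_0\oplus V_1\oplus\dots\oplus V_d\oplus V'$ in which the cone is given by finitely many inequalities

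$$
\ell_j(x)\ \ge\ g_{j1}(x_1)+\dots+g_{jd}(x_d)+h_j(x').\tag{2}
$$

Here $\ell_j$ is linear, the $g_{ji}$ are sublinear and $C^1$ away from the origin, and $h_j$ is the support function of a leaf of an isoparametric foliation of $V'$. Weighted sums of ordered eigenvalues or singular values are the standard examples of $h_j$. The only further condition is that the pattern of active constraints be the same in every Weyl chamber. Isoparametric foliations have been classified [5,20], so the description is explicit.

The closest general frameworks start from more structure. Normal decomposition systems [11], Fan–Theobald–von Neumann systems [8] and spectral decomposition systems [3] presuppose an inner product and a trace inequality. The spectral theory of Alfsen and Shultz [1] presupposes a family of positive projections, and the classification of Barnum and Hilgert [2] assumes that symmetries act transitively on frames. Here the inner product has to be constructed, which is the main work of the paper.

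Three ideas in the proof have antecedents elsewhere. Theorem 4.1 is a nonsmooth relative of the principle that a convex entropy forces hyperbolicity [7]. Smoothness is gained from focal data, in a Riemannian setting, in [13]. Transport along all curvature distributions but one is used for isoparametric submanifolds in [10].

We close with notation. The space $V$ has dimension $n\ge1$ and carries an auxiliary Euclidean norm for estimates. The pairing with $V^*$ is $\langle\cdot,\cdot\rangle$. A cone is proper if it is closed, convex, pointed and has interior points, and $K^*$ is the dual cone of $K$. Smooth means $C^\infty$.

## 2 Preliminaries

This section fixes the definitions and collects the facts on isoparametric submanifolds that we use.

**Definition 2.1** A *spectral decomposition* of a proper cone $K\subset V$ with *unit* $e$ assigns to each $x\in V$ numbers $\lambda_1>\dots>\lambda_k$ and nonzero vectors $u_1,\dots,u_k$, where $k$ may depend on $x$, such that $x=\sum\lambda_iu_i$, $e=\sum u_i$, and

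(i) if $\mu_1\ge\dots\ge\mu_k$, the decomposition of $\sum\mu_iu_i$ is obtained by collecting the terms with equal coefficients;

(ii) $x\in K$ if and only if $\lambda_k\ge0$.

We call $u=(u_1,\dots,u_k)$ the *frame* of $x$ and put

$$
\sigma(x)=\{\lambda_1,\dots,\lambda_k\},\qquad f^K(x)=\sum_i f(\lambda_i)u_i,\qquad c_t(x)=\sum_{\lambda_i>t}u_i .
$$

The partial sums of frames are called *idempotents*. A frame $v$ *refines* $u$ if $u$ arises from $v$ by adding up consecutive blocks.

By (i), the vectors of a frame are linearly independent, and $\sigma(sx+te)=s\sigma(x)+t$ for $s\ge0$. The smallest spectral value is therefore $\lambda(x)=\max\{t\mid x-te\in K\}$. This function is finite, concave and positively homogeneous, and $e\in\operatorname{int}K$.

**Definition 2.2** The decomposition is *regular* if $\{x\mid 0\notin\sigma(x)\}$ is open and $c_0$ is $C^1$ on it. Equivalently, $\{(x,t)\mid t\notin\sigma(x)\}$ is open and $c_t(x)$ is $C^1$ there.

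*Example 2.1* The Jordan decomposition of a symmetric cone is regular. Next, let $K$ have a $C^1$ boundary away from the origin, and fix $e\in\operatorname{int}K$ and $\ell\in\operatorname{int}K^*$. Every $x\notin\mathbb Re$ is uniquely $\lambda(x)e+\tau c$ with $\tau>0$, $c\in\partial K$ and $\ell(c)=1$. The frames $(c,e-c)$ define a regular decomposition. This covers the $p$-order cones for $1<p<\infty$, and it gives (1) when $K=\mathcal L_\theta$, $e=(1,0)$ and $\ell(x)=x_1/\cos^2\theta$.

**Definition 2.3** A map $F$ is *calm* at $x$ if $\|F(y)-F(x)\|=O(\|y-x\|)$ as $y\to x$. A nonempty set $T_F(x)$ of linear maps is an *$H$-differential* of $F$ at $x$ [9] if every sequence $y\to x$ has a subsequence along which $F(y)-F(x)-A(y-x)=o(\|y-x\|)$ for some $A\in T_F(x)$.

A compact connected submanifold $M$ of a Euclidean space $V$ is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We allow a single point. We take $M$ in a sphere about the origin, so its affine normal spaces $\nu_yM$ are linear subspaces. The following facts are due to Terng [18,19]; see also [16, Chapters 6 and 8].

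**(I1)** Fix $y_0\in M$. Normal parallel transport gives isometries $\iota_y:\nu_{y_0}M\to\nu_yM$ that do not depend on the path. The focal points in $\nu_{y_0}M$ form the mirrors of a finite reflection group. Let $\mathcal C$ be the closed Weyl chamber containing $y_0$, and let $\mathcal C(\xi)$ be its smallest face containing $\xi$.

**(I2)** The sets $\iota_y\mathcal C$ cover $V$. If $\iota_y\xi=\iota_{y'}\xi'$ with $\xi,\xi'\in\mathcal C$, then $\xi=\xi'$ and $\iota_y=\iota_{y'}$ on $\mathcal C(\xi)$.

**(I3)** Each *leaf* $M_\zeta=\{\iota_y\zeta\mid y\in M\}$ is a compact submanifold, onto which $y\mapsto\iota_y\zeta$ is a submersion. Every leaf arises from some $\zeta\in\mathcal C$, and its support function is then

$$
h_\zeta(\iota_y\xi)=\langle\zeta,\xi\rangle\qquad(\xi\in\mathcal C).
$$

If $\zeta\in\mathcal C(\xi)$, the maximum defining $h_\zeta(\iota_y\xi)$ is attained only at $\iota_y\zeta$ and is nondegenerate. The maximizer is then a smooth function near $\iota_y\xi$.

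*Remark 2.1* Every such $M$ is a product of round spheres, principal orbits of isotropy representations of symmetric spaces, and Clifford hypersurfaces of spheres [5,20]. Our proofs do not use this classification.

## 3 Calmness and $H$-differentiability

We first show that regularity is forced by the transfer properties known for the circular cone.

**Proposition 3.1** *Suppose that $f^K$ is calm at $x$ whenever $f$ is calm at every point of $\sigma(x)$, and that $f^K$ is $C^1$ whenever $f$ is smooth. Then the decomposition is regular.*

*Proof* Suppose that $x^m\to x$, $0\in\sigma(x^m)$ and $0\notin\sigma(x)$. Choose $t_m\downarrow0$ with $[0,t_1]\cap\sigma(x)=\emptyset$, so fast that $t_l$ is not a spectral value of $y^m=x^m+t_me$ for $l>m$. Let $f$ vanish off $\{t_m\}$. Since $t_m\in\sigma(y^m)$, the values $f(t_m)$ can be chosen successively so that $\|f^K(y^m)\|\ge1$. Then $f$ vanishes near $\sigma(x)$ while $f^K$ is discontinuous at $x$, a contradiction.

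Thus spectral gaps persist. Near a point with $0\notin\sigma(x)$, we then have $c_0=f^K$ for a smooth $f$. □

From here to the end of Sect. 5 the decomposition is regular. Fix $x=\sum_{i=1}^k\lambda_iu_i$ and numbers $t_0>\lambda_1>t_1>\dots>\lambda_k>t_k$. For $y$ near $x$ define the $C^1$ maps

$$
u_i(y)=c_{t_i}(y)-c_{t_{i-1}}(y),\qquad \rho(y)=\sum_i\lambda_iu_i(y).
$$

**Lemma 3.1**

*(a) As $y\to x$, every spectral value of $y$ approaches $\sigma(x)$. The frames of length $k$ form a compact $C^1$ submanifold $\mathcal F_k$ of $V^k$, possibly with components of different dimensions.*

*(b) The union $Z(u)$ of the spans of the frames refining $u$ is a linear subspace. The map $\dot u\mapsto\sum\lambda_i\dot u_i$ is injective on $T_u\mathcal F_k$, and its range is complementary to $Z(u)$.*

*(c) Adding up prescribed consecutive blocks defines a submersion $\mathcal F_l\to\mathcal F_k$.*

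*Proof* Since $\pm1\notin\sigma(0)$, regularity and scaling give $|\mu|\le C\|y\|$ for all $\mu\in\sigma(y)$. Regularity now yields the first assertion.

If idempotents $c^m$ were unbounded, a limit $z$ of $c^m/\|c^m\|$ would satisfy $c_t(z)=0$ for almost all $t>0$ and $c_t(z)=e$ for almost all $t<0$. This forces $z=0$, which is impossible. If frames $u^m$ converge to a tuple $u'$, then $z=\sum\lambda_iu_i'$ has every $\lambda_i$ as a spectral value, and $c_t(z)=\sum_{\lambda_i>t}u'_i$ for $t\notin\sigma(z)$. So $u'$ is the frame of $z$. Hence $\mathcal F_k$ is compact.

Near $x$ we have $\rho\circ\rho=\rho$. At fixed points $D\rho$ is a projection, so its rank is locally constant there. The identity $D\rho(y)=D\rho(\rho(y))D\rho(y)$ then shows that the rank is constant near $x$. Thus $\rho$ is a submersion onto a $C^1$ submanifold. The map $y\mapsto(u_i(y))_i$ identifies this submanifold with a neighborhood of $u$ in $\mathcal F_k$ and has the linear left inverse $u'\mapsto\sum\lambda_iu_i'$. This proves (a) and the injectivity in (b).

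The fiber $\rho^{-1}(x)$ consists of the nearby points whose frames refine $u$. It is a $C^1$ submanifold and is star-shaped about $x$ by Definition 2.1(i). Hence it is an open piece of $x+\ker D\rho(x)$, and $Z(u)=\ker D\rho(x)$. This proves (b).

If $v$ refines $u$, take $y$ close to $x$ with frame $v$. Near $y$, the submersion $\rho$ factors through the map in (c). So that map is a submersion at $v$. □

We also write $Z(x)$ for $Z(u)$. The map $\pi=I-D\rho(x)$ is a projection onto it.

**Theorem 3.1** *Let the decomposition be regular and let $f:\mathbb R\to\mathbb R$.*

*(a) $f^K$ is calm at $x$ if and only if $f$ is calm at every $\lambda_i$.*

*(b) Suppose that $f$ has $H$-differentials $T_f(\lambda_i)$. Then an $H$-differential of $f^K$ at $x$ is formed by the maps*

$$
\sum_if(\lambda_i)Du_i(x)+B\pi ,
$$

*where, for some frame $v$ refining $u$, the map $B$ vanishes on $(\operatorname{span}v)^\perp$ and satisfies $Bv_l=b_lv_l$, with $b_l\in T_f(\lambda_i)$ when $v_l$ is in the $i$th block.*

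*Proof* Let $y=\sum\mu_lv_l$ be close to $x$, and let $\lambda_{i(l)}$ be the spectral value of $x$ nearest to $\mu_l$. Then

$$
\sum_l(\mu_l-\lambda_{i(l)})v_l=y-\rho(y)=\pi(y-x)+o(\|y-x\|),\tag{3}
$$

$$
f^K(y)-f^K(x)=\sum_if(\lambda_i)\big(u_i(y)-u_i\big)+\sum_l\big(f(\mu_l)-f(\lambda_{i(l)})\big)v_l.\tag{4}
$$

By compactness, frames are bounded and uniformly linearly independent. So (3) gives $\mu_l-\lambda_{i(l)}=O(\|y-x\|)$, and (4) transfers calmness from $f$ to $f^K$. The converse follows from $f^K(x+tu_i)-f^K(x)=(f(\lambda_i+t)-f(\lambda_i))u_i$ for small $|t|$.

For (b), pass to a subsequence along which the frames converge, the indices $i(l)$ are fixed, and $f(\mu_l)-f(\lambda_{i(l)})=b_l(\mu_l-\lambda_{i(l)})+o(\|y-x\|)$. Substituting (3) in (4) gives the claim. □

## 4 Sections and walls

In this section we find counterparts of the Jordan frames and the Peirce decomposition.

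A frame is *maximal* if it has no proper refinement. Its span is then a *section*, and $\{\sum\mu_iu_i\mid\mu_1\ge\dots\ge\mu_k\}$ is its *chamber*. A point with a maximal frame is *generic*. A *panel* is a frame obtained from a maximal one by merging two neighboring vectors, and a *panel point* is a point whose frame is a panel.

A frame $u\in\mathcal F_k$ is maximal exactly when $\dim Z(u)=k$. By Lemma 3.1(b) this condition is locally constant, so the maximal frames form a compact $C^1$ manifold $\mathcal X$. The same lemma shows that $(u,\mu)\mapsto\sum\mu_iu_i$, with $u\in\mathcal X$ and $\mu$ strictly decreasing, is a $C^1$ diffeomorphism onto the set of generic points. That set is open and dense.

**Lemma 4.1**

*(a) Let $p$ be a panel, $H=\operatorname{span}p$ and $N=Z(p)$. The proper refinements of $p$ are maximal and have one more vector than $p$. Projecting their chambers to $N/H$ puts them in bijection with the rays of $N/H$.*

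*(b) Every section is the union of finitely many chambers whose frames span it.*

*(c) Let $X$ be a component of $\mathcal X$, and put $\Sigma_\phi=\operatorname{span}\phi$ for $\phi\in X$. There are $C^1$ diffeomorphisms $u^1,\dots,u^J$ from $X$ onto components of $\mathcal X$ such that $u^1(\phi),\dots,u^J(\phi)$ are the distinct maximal frames spanning $\Sigma_\phi$. The incidences between the faces of their chambers do not depend on $\phi$.*

*Proof* (a) Take $x$ with frame $p$. For $z\in N\setminus H$ and small $\epsilon>0$, the frame of $x+\epsilon z$ refines $p$ properly and depends only on the ray of $z$ in $N/H$. Every proper refinement occurs in this way.

The rays for which this frame is maximal and has one more vector than $p$ form a nonempty open set. The set is also closed, because $\mathcal X$ is compact. If $\dim N/H\ge2$, connectedness finishes the proof. If $\dim N/H=1$, the claim follows from the linear independence of frames.

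(b) Distinct frames have disjoint open chambers, so $u\mapsto\operatorname{span}u$ is locally injective on $\mathcal X$. Hence only finitely many maximal frames span a given section $\Sigma$. By (a), each facet of one of their chambers is shared with a chamber on the other side. The union of the chambers reached from a given one by such crossings is closed, and its boundary in $\Sigma$ has codimension at least two. It is therefore all of $\Sigma$.

(c) Crossing the $i$th facet is a continuous map on $X$, by compactness and local injectivity. It is $C^1$, since locally it gives the frame of a generic point $\sum\mu_l\phi_l$ with fixed $\mu$. Crossing back is its inverse. Two compositions of crossings that agree at one point of $X$ agree everywhere, again by local injectivity. This gives the maps $u^j$. Two chambers sharing a face are linked by crossings of facets that contain this face, so incidences persist. □

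By (b), a section contains the frames of its points. Every section through $\xi$ lies in $Z(\xi)$, so a generic point lies in exactly one section. A linear subspace $D$ that is a union of sections inherits a regular decomposition of the proper cone $K\cap D$.

Fix $X$ and let $r=\dim\Sigma_\phi$. Those $u^j$ that map $X$ to itself form a finite group $W$. It acts freely, and its orbits are the fibers of $\phi\mapsto\Sigma_\phi$.

A *field in* $\Sigma$ is a locally defined map $\phi\mapsto\xi(\phi)\in\Sigma_\phi$, and similarly for other families of subspaces. We write $v\xi$ for its derivative along $v$. Modulo $\Sigma_\phi$, this derivative depends only on the value $\xi=\xi(\phi)$. It defines a linear map

$$
A_\xi:T_\phi X\to V/\Sigma_\phi,
$$

which is also linear in $\xi$. By Lemma 4.1(c), the frame $p$ of $\xi$ extends to a $C^1$ map $p(\cdot)$ on $X$. Lemma 3.1(b),(c) give

$$
\ker A_\xi=\ker dp,\qquad V/\Sigma=\operatorname{range}A_\xi\oplus Z(\xi)/\Sigma.\tag{5}
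$$

In particular $\dim X=n-r$, and $A_\xi$ is invertible for generic $\xi$.

Let $p$ be a panel in $\Sigma$, with $H$ and $N$ as in Lemma 4.1(a). We call $H$ a *wall* if $N\ne\Sigma$. The fiber of $p(\cdot)$ through $\phi$ is then a sphere. Along it, the section runs through all $r$-dimensional spaces between $H$ and $N$.

No point of a wall is generic, so a wall is a union of facets of chambers. On $\ker dp$, the map $A_\xi$ vanishes for $\xi\in H$ and is an isomorphism onto $N/\Sigma$ for $\xi\notin H$. By (5), $\ker dp$ and $N$ therefore depend only on $H$, and not on the panel chosen in it.

Whether two panels span the same wall is independent of $\phi$. The condition is clearly closed. It is also open, since near a panel point the only non-generic points of a nearby section lie on the corresponding facet.

We may thus label the walls as $H_\alpha(\phi)$, with $\alpha$ in a finite set. We write $N_\alpha$ for the associated space and put

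$$
T_\alpha=\ker dp,\qquad Q_\alpha=N_\alpha/\Sigma,\qquad m_\alpha=\dim Q_\alpha\ge1 .
$$

The *positive side* of $H_\alpha(\phi)$ is the one containing the chamber of $\phi$. The side on which the $j$th chamber lies does not depend on $\phi$.

The fibers of $p(\cdot)$ are the *$\alpha$-spheres*. Each is identified with the rays of $N_\alpha/H_\alpha$ by taking the positive ray of $\Sigma/H_\alpha$. Their antipodal maps together form an element $s_\alpha\in W$.

**Lemma 4.2** *Let $X'\subset X$ be a nonempty compact $C^1$ submanifold whose sections lie in a subspace $D$ of dimension $r+\dim X'$. Then these sections cover $D$. In particular, every section is of the form $\Sigma_\phi$ with $\phi\in X$.*

*Proof* Put $m=\dim D$. The union of the sections is closed. A point $\xi\in\Sigma_\phi$ is interior to it in $D$ whenever $A_\xi$ is injective on $T_\phi X'$, and this includes the generic points.

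Otherwise, by (5), either $\xi$ lies in a face of codimension at least two of a chamber, or $\xi$ is a panel point and $dp$ is not injective on $T_\phi X'$. All these points are values of finitely many $C^1$ maps from manifolds of dimension at most $m-1$, at points of rank at most $m-2$. By the area formula, the boundary of the union has zero $(m-1)$-dimensional Hausdorff measure. Such a closed set cannot separate $D$. □

Call an extreme ray of $K$ *sharp* if the normal cone along it has dimension $n-1$.

**Lemma 4.3** *A sharp ray lies in every section. In particular, if $K$ is polyhedral, then $V$ is the only section.*

*Proof* We may assume $n\ge2$. Every point of $K$ is a nonnegative combination of idempotents, and idempotents lie in $K$. So the ray contains a nonzero idempotent $c$.

By sharpness, the velocity at $c$ of a curve of idempotents lies in $\mathbb Rc\subset Z(c)$. It vanishes by Lemma 3.1(b). Hence $c$ is an isolated idempotent. It is a partial sum of some $u^j(\phi)$, and this partial sum must be constant on the connected manifold $X$. □

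The function $\lambda$ is $C^1$ at generic points, concave, and linear on each chamber. Its differential is therefore constant on the $j$th open chamber of $\Sigma_\phi$. We denote it by $\eta_j(\phi)\in V^*$. The maps $\eta_j$ are continuous, and

$$
\lambda(x)=\min_{j}\,\min_{\phi\in X}\,\langle\eta_j(\phi),x\rangle.\tag{6}
$$

**Theorem 4.1** *At every $\phi\in X$ we have $V/\Sigma=\bigoplus_\alpha Q_\alpha$ and $T_\phi X=\bigoplus_\alpha T_\alpha$.*

*Proof* **Step 1: reduction to real eigenvalues.** Let $x\in\Sigma$ be generic. Choose $\xi\in\Sigma$ so that the line $\xi-\mathbb Rx$ contains only generic points and panel points. By (5), the real eigenvalues of $A_\xi A_x^{-1}$ are the numbers $s$ for which $\xi-sx$ lies in a wall $H_\alpha$. The eigenspace is $Q_\alpha$. It is complementary to the range of $A_{\xi-sx}$, so it is the whole generalized eigenspace.

Thus both sums are direct. The numbers $m_\alpha$ are constant, so it suffices to exclude non-real eigenvalues in one section.

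We use induction on $n$. By Lemma 4.3 we may assume that $K$ is not polyhedral. Then $\lambda$ is nonlinear on some component $\mathcal O$ of the generic set. We take $X$ to be the corresponding component of $\mathcal X$.

**Step 2: choice of the section.** For $x\in\mathcal O$, let $F(x)$ be the smallest face containing $x$ of the convex cone $\{z\mid\lambda(z)=d\lambda(x)z\}$, and let $D(x)$ be its span. The face $F(x)$ contains the chamber of $x$.

Suppose that $\dim D(x)$ is minimal. Then $F(x')=F(x)$ for every $x'\in F(x)\cap\mathcal O$. So $F(x)\cap\mathcal O$ is open in $D(x)$, closed in $\mathcal O$, and a union of open chambers. Their frames form a compact submanifold of $X$ of dimension $\dim D(x)-r$. By Lemma 4.2, $D(x)$ is a union of sections. Moreover $D(x)\ne V$, since $\mathcal O$ is connected and $\lambda$ is nonlinear on it. The induction hypothesis gives

$$
D(x)/\Sigma\subset\bigoplus_\alpha Q_\alpha .\tag{7}
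$$

Take such a point $x_0$ and a complement $E$ of $D(x_0)$. The point above $x_0$ is extreme in the epigraph of $-\lambda$ restricted to $x_0+E$. Every extreme point of a compact convex set is a limit of points at which the set touches the boundary of a ball containing it; see the proof of Straszewicz's theorem in [17, Section 1.4]. Apply this to a bounded part of the epigraph. We obtain $x_1\in\mathcal O$ for which the convex function $\chi=d\lambda(x_1)-\lambda\ge0$ satisfies $\chi(x_1+z)\ge\epsilon\|z\|^2$ for small $z\in E$.

It follows that $D:=D(x_1)$ meets $E$ only in $0$. So its dimension is also minimal, (7) holds at $x_1$, and $V=D\oplus E$.

Let $x$ be any point of the open chamber of $x_1$. Write $x_1=sx+(1-s)x''$, with $x''$ in that open chamber and $0<s<1$. The function $\chi$ vanishes near $x''$ in $D$. For small $z=z_D+z_E$, convexity therefore gives $\chi(x_1+sz_E)\le s\chi(x+z)$. Hence

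$$
\chi(x+z)\ge\epsilon'\operatorname{dist}(z,D)^2\quad\text{for small }z.\tag{8}
$$

**Step 3: a differential inequality.** Let $\Sigma$ be the section of $x_1$, and suppose that some $A_\xi A_x^{-1}$ has a non-real eigenvalue. Subtracting a multiple of $x$ from $\xi$ makes this eigenvalue $ib$, with $b\neq0$.

We may also assume that $A_\xi$ is invertible. Indeed, replacing $x$ by $x+\tau\xi$ transforms the eigenvalues by $s\mapsto s/(1+\tau s)$. For small $\tau>0$, the real part $\tau b^2/(1+\tau^2b^2)$ of the image of $ib$ is not an eigenvalue, and we subtract again.

Identify $V/\Sigma$ with a complement $Q$ of $\Sigma$. The section through $x+z$, for small $z\in Q$, is a graph $\{\zeta+B_\zeta(z)\mid\zeta\in\Sigma\}$. Here $B_\zeta(z)\in Q$ is $C^1$ in $z$ and linear in $\zeta$, with

$$
B_x(z)=z,\qquad B_\zeta(0)=0,\qquad DB_\zeta(0)=A_\zeta A_x^{-1}.
$$

For $\zeta$ near $x$, the function $L_\zeta(z)=\chi(\zeta+B_\zeta(z))$ is nonnegative and linear in $\zeta$. Extend it linearly to all $\zeta\in\Sigma$. Since $d\chi$ is constant on open chambers,

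$$
dL_\xi=dL_x\circ DB_\xi,\qquad |L_\xi|\le CL_x .
$$

Consider the equation $\frac{d}{dt}B_\xi(z)=z$. In the coordinate $B_\xi(z)$ it is given by a $C^1$ vector field with linear part $DB_\xi(0)^{-1}$. The function $L_x$ is convex and vanishes at $0$. Along solutions we therefore have

$$
\frac{d}{dt}L_\xi=dL_x(z)z\ \ge\ L_x(z)\ \ge\ |L_\xi|/C.\tag{9}
$$

**Step 4: the contradiction.** Let $Q^c\ne0$ be the spectral subspace of the purely imaginary eigenvalues. By the center manifold theorem [21], there is a locally invariant Lipschitz graph over $Q^c$ that is tangent to $Q^c$ at $0$. By (7), $Q^c$ meets $D/\Sigma$ only in $0$. So (8) gives $L_x(z)\ge\epsilon''\|z\|^2$ on this graph near $0$.

Fix $0<\kappa<1/(2C)$. In a suitable norm on $Q^c$ and a small neighborhood of $0$, solutions on the graph grow or decay at exponential rate at most $\kappa$. A solution starting at a small $z_0\ne0$ therefore stays in this neighborhood for $|t|\le T=\kappa^{-1}\log(c/\|z_0\|)$.

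If $L_\xi(z_0)\ge0$, then (9) gives $L_\xi(z(1))\ge c'\|z_0\|^2$, and then

$$
L_\xi(z(T))\ge c'\|z_0\|^2\exp\big((T-1)/C\big).
$$

If $L_\xi(z_0)<0$, the same bound holds for $-L_\xi(z(-T))$. The right-hand side tends to infinity as $z_0\to0$, whereas $L_\xi$ is bounded near $0$. □

Since $A_x$ is injective, the sections form a $C^1$ submanifold $Y\cong X/W$ of the Grassmannian. Near a panel point $\xi\in H_\alpha$, the points with $r-1$ spectral values form a $C^1$ submanifold $\mathcal S$. By Lemma 3.1, the map $(\phi,\zeta)\mapsto\zeta$, defined for $\zeta\in H_\alpha(\phi)$, is locally a submersion onto $\mathcal S$.

Put $P_\alpha=T_\xi\mathcal S$ and $R_\alpha=\Sigma+\sum_{\beta\ne\alpha}N_\beta$. The point $\xi$ lies in no other wall, so Lemma 3.1(b) and Theorem 4.1 give

$$
P_\alpha\cap N_\alpha=H_\alpha,\qquad P_\alpha+N_\alpha=V,\qquad P_\alpha+\Sigma=R_\alpha.\tag{10}
$$

Consequently

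$$
P_\alpha=R_\alpha(\phi)\cap R_\alpha(\phi')\tag{11}
$$

for any two points $\phi,\phi'$ of the $\alpha$-sphere with different sections. In particular, $P_\alpha$ depends only on that sphere.

**Proposition 4.1** *The manifold $Y$ is smooth. For the smooth structure it induces on $X$, the maps $H_\alpha$, $N_\alpha$ and $P_\alpha$ are smooth.*

*Proof* Suppose that $Y$ and all $H_\alpha$ are $C^k$, as they are for $k=1$. Then $\mathcal S$ is $C^k$, and the submersion above has $C^k$ local right inverses through all its points. The space $N_\alpha$ is the sum of finitely many sections through $\xi$. Following these sections by right inverses shows that $N_\alpha$ is $C^k$. In the same way, (11) shows that the tangent spaces of $\mathcal S$ are $C^k$. So are the tangent spaces

$$
T_\Sigma Y=\bigoplus_\alpha\operatorname{Hom}(\Sigma/H_\alpha,\,N_\alpha/\Sigma).
$$

Hence $Y$ and $\mathcal S$ are $C^{k+1}$.

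Choose a $C^{k+1}$ function that vanishes on $\mathcal S$ and whose differential at $\xi$ is nonzero on $\Sigma$. This is possible by (10). Its zero set in each nearby section is locally the wall $H_\alpha$. By the implicit function theorem, $H_\alpha$ is $C^{k+1}$. The result follows by induction. □

## 5 Construction of the inner product

The inner product will be built from the supporting functionals $\eta_j$. These are only known to be continuous, so their derivatives are taken in the sense of distributions. All other fields are smooth.

For $z\in V$, let $z_\alpha$ be the $Q_\alpha$-component of its class modulo $\Sigma$, and use the same notation for the components of tangent vectors. Locally, let $\alpha$ also denote a smoothly varying linear form on $\Sigma$ with kernel $H_\alpha$. For a field $v$ in $T_\alpha$ there is a field $\bar v$ in $N_\alpha$ such that

$$
v\xi\equiv\alpha(\xi)\,\bar v\pmod\Sigma\quad\text{for all fields }\xi\text{ in }\Sigma.\tag{12}
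$$

Call $\alpha$ *isolated* if $\alpha,\beta,\delta$ are linearly independent for all distinct labels $\beta,\delta$ other than $\alpha$. Three distinct walls cut $\Sigma$ into eight regions if their forms are independent, and into six otherwise. So independence does not depend on $\phi$.

**Lemma 5.1** *If $\alpha$ is isolated, then $P_\alpha$ is constant, and $R_\alpha$ is constant along $T_\beta$ for $\beta\ne\alpha$. If $\alpha$ is not isolated, there are $\beta,\delta\ne\alpha$ with $ds_\beta(T_\alpha)=T_\delta$.*

*Proof* **Case 1** Let $\alpha$ be isolated. Take fields $v$ in $T_\delta$ and $w$ in $T_\beta$, with $\alpha,\beta,\delta$ distinct. By (12), the $Q_\alpha$-component of the identity $wv\xi-vw\xi=[w,v]\xi$ has the form

$$
\delta(\xi)(w\bar v)_\alpha-\beta(\xi)(v\bar w)_\alpha=\alpha(\xi)z,
$$

with $z$ independent of $\xi$. Independence gives $(w\bar v)_\alpha=0$. Since $N_\beta$ is also constant along $T_\beta$, so is $R_\alpha$.

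It follows that the derivative of the Gauss map of $\mathcal S$ at $\xi$ takes its values in $\operatorname{Hom}(P_\alpha,R_\alpha(\phi)/P_\alpha)$. This holds for every $\phi$ in the $\alpha$-sphere. By (11) the derivative vanishes, so $P_\alpha$ is constant.

**Case 2** Let $\alpha$ be non-isolated. Some subspace of codimension two in $\Sigma$ then lies in $H_\alpha$ and in at least two further walls. Let $H_\beta$ be a neighbor of $H_\alpha$ in the cyclic order of all walls containing it, and fix a panel point $h\in H_\beta$.

As $y$ moves in $N_\beta\setminus H_\beta$, the remaining walls of this family cut the line $y+\mathbb Rh$ in at least two distinct points. Their order cannot change, and $H_\alpha$ gives the first or the last. Passing from $y$ to $-y$ restores the section and reverses the order of the hyperplanes. Hence $H_\alpha(\phi)=H_\delta(s_\beta\phi)$ with $\delta\ne\alpha$. □

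For isolated $\alpha$, let $p_\alpha:V\to V/P_\alpha$ be the quotient map, and let $y_\alpha(\phi)$ be the positive ray of $p_\alpha\Sigma_\phi$. By (10), $y_\alpha$ maps each $\alpha$-sphere diffeomorphically onto the sphere of rays of $V/P_\alpha$. By Lemma 5.1 it is constant along the other $T_\beta$. Thus $X$ is the product of this sphere and a connected manifold, with tangent distributions $T_\alpha$ and $\bigoplus_{\beta\ne\alpha}T_\beta$.

Let $\mathcal E$ be the space of continuous maps $\eta:X\to V^*$ with $\langle d\eta,\xi\rangle=0$ for all fields $\xi$ in $\Sigma$. Equivalently, $\langle\eta,\xi\rangle$ is $C^1$ with differential $\langle\eta,d\xi\rangle$. The space $\mathcal E$ contains the constants and is invariant under composition with $W$. It contains each $\eta_j$, by the chain rule for $\lambda(\xi)$ with $\xi$ in the $j$th open chamber.

On a fixed $\alpha$-sphere, let $\phi_y$ be the point corresponding to $y\in N_\alpha\setminus H_\alpha$. For $\eta\in\mathcal E$ put

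$$
g_\eta(y)=\langle\eta(\phi_y),y\rangle,\qquad\text{so that}\qquad dg_\eta(y)=\eta(\phi_y)|_{N_\alpha}.\tag{13}
$$

This function is positively homogeneous, and $\eta|_{H_\alpha}$ is constant on the sphere. Concavity of $\lambda$ shows that $g_{\eta_j}$ is concave if the $j$th chamber is on the positive side of $H_\alpha$, and convex otherwise.

Finally, let $\Theta^\alpha_\eta(v,z)=\langle v\eta,z\rangle$ for fields $v$ in $T_\alpha$ and $z$ in $N_\alpha$. This is a bilinear form on $T_\alpha\times Q_\alpha$ with distribution coefficients. When it is smooth, the Hessian of $g_\eta$ on $Q_\alpha$ is $\Theta^\alpha_\eta(A_y^{-1}\cdot,\cdot)$.

**Lemma 5.2** *Let $\eta\in\mathcal E$.*

*(a) For $v$ in $T_\alpha$, the derivative $v\eta$ annihilates $R_\alpha$. Thus $\Theta^\alpha_\eta=0$ if and only if $\eta$ is constant on the $\alpha$-spheres.*

*(b) If $\alpha$ is isolated, there is a positively homogeneous function $g$ on $V/P_\alpha$, of class $C^1$ away from $0$, such that $\eta-dg(y_\alpha)\circ p_\alpha$ belongs to $\mathcal E$ and is constant on the $\alpha$-spheres.*

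*(c) If $\alpha$ is not isolated, the forms $\Theta^\alpha_\eta$, $\eta\in\mathcal E$, are smooth and make up a one-dimensional space. If $\Theta^\alpha_\eta\not\equiv0$, then the Hessian of $g_\eta$ is definite on $Q_\alpha$ at every point of every $\alpha$-sphere.*

*Proof* (a) Differentiating $\langle d\eta,\xi\rangle=0$ gives $\langle v\eta,w\xi\rangle=\langle w\eta,v\xi\rangle$. Take $w$ in $T_\beta$ and $\xi$ in $H_\alpha\setminus H_\beta$. By (12), $v\xi$ lies in $\Sigma$, and hence $\langle v\eta,\bar w\rangle=0$.

(b) Let $v$ and $w$ be commuting fields on the two factors of $X$, with $v$ in $T_\alpha$. By (a) and Lemma 5.1, $wv\eta$ annihilates $R_\alpha$. Also $w\eta$ annihilates $N_\alpha$, which is constant along $v$, so $vw\eta$ annihilates $N_\alpha$. The mixed derivatives therefore vanish, and $\eta$ is a sum of functions of the two factors separately.

Both summands lie in $\mathcal E$. The derivative of the first annihilates $P_\alpha$, so after subtracting a constant its values annihilate $P_\alpha$. By (13) it has the stated form.

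(c) Take fields $v$ in $T_\alpha$, $z$ in $N_\alpha$, and $w$ in $T_\beta$ with $\beta\ne\alpha$. As in (b), $\langle vw\eta,z\rangle=0$. Writing $\Theta=\Theta^\alpha_\eta$, we get

$$
w\big(\Theta(v,z)\big)=\Theta([w,v]_\alpha,z)+\Theta(v,(wz)_\alpha).
$$

In local bases this reads

$$
w\Theta=a_w\Theta+\Theta b_w,\tag{14}
$$

with smooth matrices $a_w,b_w$.

We need such equations in the missing directions $T_\alpha$. Fix $\phi$ and choose $\beta,\delta$ as in Lemma 5.1. Rotate the $\beta$-spheres near that of $\phi$ through a half turn. This gives a time-one map $\Phi$ of a field in $T_\beta$ with $\Phi(\phi)=s_\beta\phi$. Both $\Phi$ and $s_\beta$ preserve each $\beta$-sphere, so their differentials at $\phi$ agree modulo $T_\beta$.

Integrating (14) along this flow shows that $\Phi^*\Theta$ is $\Theta$ multiplied on both sides by smooth invertible matrices. Now $\Phi^*\Theta$ satisfies equations of the form (14) along $\Phi^*T_\delta$, and hence so does $\Theta$. At $\phi$, this distribution equals $T_\alpha$ modulo $T_\beta$. Thus (14) holds along fields that span the tangent space near $\phi$. Bootstrapping in local Sobolev spaces shows that $\Theta$ is smooth. The same equations show that its rank is constant on $X$.

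Suppose next that, on some $\alpha$-sphere, the Hessian of $g_\eta$ is positive semidefinite at one point. By constancy of rank, it is so on the whole sphere. On a complement of $H_\alpha$ in $N_\alpha$, the function $g_\eta$ is then the support function of a compact convex set whose exposed faces are points. Such a set is a point or has interior. In the first case $\Theta=0$. In the second case, $dg_\eta$ maps the sphere onto the boundary of a convex body, so it has rank $m_\alpha$ somewhere, and hence everywhere. Thus a Hessian that is semidefinite at one point is identically zero or everywhere definite.

Some $\eta_j$ has $\Theta^\alpha_{\eta_j}\ne0$. Otherwise $\lambda|_{N_\alpha}$ would be a minimum of finitely many linear forms, which contradicts Lemma 4.3 for $K\cap N_\alpha$. The Hessian of this $g_{\eta_j}$ is definite. For any $\eta\in\mathcal E$, choose $t$ so that the Hessian belonging to $\eta-t\eta_j$ is semidefinite and singular at one point. Then $\Theta^\alpha_\eta=t\,\Theta^\alpha_{\eta_j}$. □

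**Theorem 5.1** *There are an inner product and an orthogonal splitting*

$$
V=V_0\oplus V_1\oplus\dots\oplus V_d\oplus V',\qquad e\in V_0,\tag{15}
$$

*such that the sections are the normal spaces of an isoparametric submanifold*

$$
M=S_1\times\dots\times S_d\times M'.\tag{16}
$$

*Here $S_i$ is the unit sphere of $V_i$, $\dim V_i\ge2$, and $M'\subset V'$ is isoparametric. The walls are the mirrors of $M$.*

*Proof* **Step 1: a reflection group.** Let $\mathcal E'\subset\mathcal E$ consist of the maps that are constant on all spheres with isolated labels. By Lemma 5.2, it is a finite-dimensional space of smooth maps. It is $W$-invariant, because $W$ permutes the isolated labels. Give it a $W$-invariant inner product $(\cdot,\cdot)$, and let $\mathfrak a'$ be the orthogonal complement of the constants.

For non-isolated $\alpha$, the equation $\Theta^\alpha_\eta=0$ defines a hyperplane in $\mathcal E'$, by Lemma 5.2(b),(c). The map $s_\alpha$ fixes this hyperplane pointwise. It does not act trivially, since $g_{\eta\circ s_\alpha}(y)=-g_\eta(-y)$ reverses the sign of a definite Hessian. So it is a reflection. Let $n_\alpha$ be a unit normal to its mirror. The common intersection of these mirrors is the space of constants, so the $n_\alpha$ span $\mathfrak a'$.

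Since $n_\alpha\circ s_\alpha=-n_\alpha$, the form $n_\alpha(\phi)$ vanishes on $H_\alpha$ and $g_{n_\alpha}$ is even. With the right sign, $g_{n_\alpha}$ is a norm on $N_\alpha/H_\alpha$ whose Hessian is positive definite on $Q_\alpha$.

For isolated $\alpha$, choose a Euclidean norm $g$ on $V/P_\alpha$ and put $n_\alpha=dg(y_\alpha)\circ p_\alpha$. Adjoin these maps to $\mathfrak a'$ as orthonormal vectors orthogonal to $\mathfrak a'$, obtaining a Euclidean space $\mathfrak a\subset\mathcal E$. Every $s_\alpha$ acts on $\mathfrak a$ as the reflection in $n_\alpha^\perp$, these reflections permute the mirrors, and

$$
va=(a,n_\alpha)\,vn_\alpha\qquad(a\in\mathfrak a,\ v\in T_\alpha).\tag{17}
$$

Define $\Lambda_\phi:V\to\mathfrak a$ by $(\Lambda_\phi z,a)=\langle a(\phi),z\rangle$. We claim that

$$
\Lambda_\phi(\Sigma_\phi)=\mathfrak a.\tag{18}
$$

For $\xi\in\Sigma_\phi$, the sign of $(\Lambda_\phi\xi,n_\alpha)$ records the side of $H_\alpha$ containing $\xi$. Hence the set of open Weyl chambers of $\mathfrak a$ met by $\Lambda_\phi(\Sigma_\phi)$ is nonempty and independent of $\phi$. Replacing $\phi$ by $s_\alpha\phi$ shows that this set is invariant under the reflection group, so it contains every Weyl chamber. A nonzero $a\in\mathfrak a$ has positive inner product with all interior points of a Weyl chamber containing it. So it cannot be orthogonal to $\Lambda_\phi(\Sigma_\phi)$, and (18) follows.

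**Step 2: a quadratic form.** Define a smooth function by $q(x)=\frac12(\Lambda_\phi x,\Lambda_\phi x)$ for $x$ in the open chamber of $\phi\in X$. By the definition of $\mathcal E$, we have $dq(x)=a(\phi)$ with $a=\Lambda_\phi x$. Differentiating again and using (17) gives

$$
D^2q(x)(z,z')=(\Lambda_\phi z,\Lambda_\phi z')+\sum_\alpha g_{n_\alpha}(x)\,D^2g_{n_\alpha}(x)(z_\alpha,z'_\alpha).\tag{19}
$$

The term with index $\alpha$ depends only on the ray of $x$ modulo $H_\alpha$. So $G=D^2q(x)$ depends only on $\phi$. We show that it is constant.

Since $G$ is constant on chambers, the symmetric form $D^3q(x)$ vanishes whenever one argument is in $\Sigma_\phi$. This has two consequences for each $z\in V$. First, $\eta=G(z,\cdot)$ belongs to $\mathcal E$. Second, $d\eta=0$ at any $\phi$ with $z\in\Sigma_\phi$. Such a $\phi$ exists by Lemma 4.2. Lemma 5.2(c) now forces $\Theta^\alpha_\eta\equiv0$ for non-isolated $\alpha$. Hence $G$ is constant along these $T_\alpha$.

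For isolated $\alpha$ and $v\in T_\alpha$, Lemma 5.2(a) shows that the symmetric form $vG$ has $R_\alpha$ in its kernel. It also vanishes on $N_\alpha\times N_\alpha$, because $q$ restricts to a quadratic form on the chambers of an $\alpha$-sphere. As $R_\alpha+N_\alpha=V$, we get $vG=0$.

**Step 3: the submanifold.** By (19), the constant form $G$ is positive semidefinite with kernel $V_0=\bigcap_\alpha H_\alpha\ni e$. (If there are no walls, $V_0=V$.) Use $G$ on a complement of $V_0$, use any inner product on $V_0$, and declare the two spaces orthogonal. We now identify $V^*$ with $V$.

For $\xi\in\Sigma_\phi$, formula (19) gives $G(\xi,\cdot)=(\Lambda_\phi\xi)(\phi)$. By (18), evaluation $a\mapsto a(\phi)$ is therefore an isometry of $\mathfrak a$ onto $\Sigma_\phi\cap V_0^\perp$.

Choose $a_0\in\mathfrak a$ with $(a_0,n_\alpha)>0$ for all $\alpha$, and with $(a_0,n_\alpha)=1$ for isolated $\alpha$. By (17) and Lemma 5.2, $a_0:X\to V$ is an immersion into a sphere about the origin, with normal spaces $\Sigma_\phi$. The maps in $\mathfrak a$ and the vectors of $V_0$ are parallel normal fields spanning the normal bundle. On $T_\alpha$ we have

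$$
da=\frac{(a,n_\alpha)}{(a_0,n_\alpha)}\,da_0 .
$$

So the principal curvatures are constant, and the focal hyperplanes are the walls.

If $a_0(\phi')=a_0(\phi)$, this point lies in no wall, so by (5) it lies in only one section. Then $\phi'=w\phi$ with $w\in W$. The parallel fields $a_0$ and $a_0\circ w$ agree at $\phi$, hence everywhere. Thus $M=a_0(X)$ is an embedded quotient of $X$ by a subgroup of $W$, and it is isoparametric.

For isolated $\alpha$, the vector $n_\alpha(\phi)$ runs through the unit sphere of $P_\alpha^\perp$ along each $\alpha$-sphere. Meanwhile every $a(\phi)$ with $(a,n_\alpha)=0$ stays fixed and orthogonal to it. Taking the spaces $P_\alpha^\perp$ as $V_1,\dots,V_d$ gives (15) and (16), and the values of $\mathfrak a'$ lie in $V'$. □

## 6 The classification

Consider an inner product, a splitting (15) and an isoparametric submanifold (16). We allow $d=0$ and $V'=\{0\}$, and use the notation of (I1)–(I3). Write $x_i$ and $x'$ for the components of $x$ in $V_i$ and $V'$.

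**Definition 6.1** An *admissible system* is a finite nonempty family of functions

$$
\psi_j(x)=\ell_j(x)-\sum_{i=1}^dg_{ji}(x_i)-h_{\zeta_j}(x')
$$

with the following properties.

(i) $\ell_j$ is linear with $\ell_j(e)=1$, each $g_{ji}$ is sublinear on $V_i$ and $C^1$ away from $0$, and $\zeta_j\in\mathcal C\cap V'$.

(ii) Let $C_y=\{\xi\in\mathcal C\mid\psi_j(\iota_y\xi)\ge0\text{ for all }j\}$. The set of *active patterns*

$$
\big\{\big(\mathcal C(\xi),\ \{j\mid\psi_j(\iota_y\xi)=0\}\big)\ \big|\ \xi\in C_y\big\}
$$

is the same for all $y\in M$.

By (I3), $\psi_j\circ\iota_y$ is linear on $\mathcal C$, with coefficients that are $C^1$ in $y$. So $C_y$ is a polyhedral cone, and (ii) says that its labelled face lattice is constant.

**Theorem 6.1** *A proper cone $K$ has a regular spectral decomposition with unit $e$ if and only if there are an inner product, data (15)–(16) and an admissible system such that*

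$$
K=\{x\mid\psi_j(x)\ge0\text{ for all }j\}.
$$

*For a given regular decomposition, the data can be chosen so that its sections are the normal spaces of $M$.*

*Proof* "⇒" Take the data of Theorem 5.1. For $y=a_0(\phi)$, the set $\iota_y\mathcal C$ is the part of $\Sigma_\phi$ on the closed positive side of all walls. Keep only the indices $j$ whose chambers lie in it.

By Lemma 5.2(b) and the definition of $\mathfrak a'$,

$$
\eta_j(\phi)=\ell_j-\sum_i\nabla g_{ji}(y_i)-a_j(\phi),
$$

where $\ell_j$ is constant, $a_j\in\mathfrak a'$, and $g_{ji}$ is positively homogeneous and $C^1$ away from $0$. Each $g_{ji}$ is convex, because $g_{\eta_j}$ in (13) is concave. The image of $a_j$ is a leaf $M_{\zeta_j}\subset V'$. Also $\ell_j(e)=\langle\eta_j,e\rangle=1$.

The factors of (16) vary independently, so

$$
\psi_j(x):=\min_\phi\langle\eta_j(\phi),x\rangle
$$

has the form required in (i). By (6), $\psi_j\ge\lambda$, with equality on the $j$th chambers. These chambers cover $V$ by (I2), so $\lambda=\min_j\psi_j$ and the inequalities define $K$. By linearity, $\psi_j=\eta_j(\phi)$ on all of $\iota_y\mathcal C$.

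For (ii), consider two of the retained chambers, with indices $j$ and $l$, that share a facet. This facet lies in no wall, and $\eta_j-\eta_l$ vanishes on it for every $\phi$. Suppose that $\eta_j=\eta_l$ at one point. Along an $\alpha$-sphere through that point, the difference also vanishes on $H_\alpha$, and hence on the whole section. Then $\eta_j$ and $\eta_l$ support $\lambda$ at the same generic points, so they are equal. By Theorem 4.1, any two points of $X$ are joined by a chain of spheres. Thus $\eta_j=\eta_l$ everywhere.

The set $\{\psi_j=\lambda\}\cap\iota_y\mathcal C$ is a convex union of chambers, so these chambers are linked through shared facets. By the preceding paragraph, their labels do not depend on $\phi$. Neither do the incidences between faces of chambers, nor the labels of the faces in a given wall. Each point of $\iota_yC_y$ is a nonnegative combination of the partial sums of one frame, and a constraint is active there exactly when it is active at all partial sums used. This proves (ii).

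"⇐" Put $\lambda=\min_j\psi_j$, so that $\lambda(x+te)=\lambda(x)+t$. Label the faces of the pointed polyhedral cones $C_y$ by their active patterns. Each labelled extreme ray spans the one-dimensional kernel of a linear system with $C^1$ coefficients, so its unit generator is $C^1$ in $y$. For a nonzero face $F$ on which some $\psi_j\circ\iota_y$ vanishes, let $b_F(y)$ be the sum of its unit extreme generators.

By barycentric subdivision, every $x=\iota_y\xi$ with $\xi\in\mathcal C$ has a unique expression

$$
x=\lambda(x)e+\sum_{i=1}^{k-1}\tau_ic_i,\qquad c_i=\iota_yb_{F_i}(y),\quad \tau_i>0,\quad F_1\subsetneq\dots\subsetneq F_{k-1}.\tag{20}
$$

All $F_i$ lie in $\mathcal C(\xi)$. By (I2), the expression and its labels depend only on $x$. Put $c_0=0$, $c_k=e$, and

$$
u_i=c_i-c_{i-1},\qquad\lambda_i=\lambda(x)+\tau_i+\dots+\tau_{k-1}.
$$

Uniqueness in (20) shows that this is a spectral decomposition of $K$.

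If $x^m\to x$, then along a subsequence the labels in (20) are fixed, and the points $y$ and the coefficients converge. After deleting zero terms, the limit is the expression of $x$. Hence spectral gaps persist.

The same argument shows that, near a point with $0\notin\sigma(x)$, the sum of the frame vectors with positive spectral values is $0$, $e$, or $\iota_yb_F(y)$ for one fixed label $F$. In the last case, choose $\zeta$ in the relative interior of the smallest face of $\mathcal C$ containing $F$. By (I2), the $C^1$ map $y\mapsto\iota_yb_F(y)$ is constant on the fibers of the submersion $y\mapsto\iota_y\zeta$. It therefore descends to a $C^1$ map on $M_\zeta$. By (I3), $\iota_y\zeta$ is a smooth function of $\iota_y\xi$ near $x$. So the decomposition is regular. □

*Example 6.1* Let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ be the spectral and nuclear norms on $V'=\mathbb R^{2\times3}$. Both are support functions of leaves, the leaves being the sets of matrices with fixed singular values. By Theorem 6.1, the cone

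$$
\{(s,z,B)\mid s\ge\|z\|_p+\|B\|_*\},\qquad z\in\mathbb R^m,\quad m\ge2,\quad 1<p<\infty,
$$

has a regular decomposition. So does

$$
\big\{(s,B)\ \big|\ \|B\|_{\rm op}\le s,\quad\|B\|_*+\langle A,B\rangle\le\tfrac32s\big\}
$$

for every sufficiently small $A$. Indeed, the slice $s=1$ of $C_y$ is a quadrilateral with exactly two active constraints at each vertex, and this persists under small perturbations.

We also obtain a simple obstruction.

**Corollary 6.1** *Let $n\ge2$. If $K$ has a regular spectral decomposition and a sharp ray, then the extreme rays of $K^*$ lie in finitely many hyperplanes. Consequently, the exponential cone and the copositive cones of order at least two have no regular spectral decomposition, whatever the unit.*

*Proof* Let $c$ span the sharp ray. By Lemma 4.3, $c$ is a constant field in $\Sigma$, so $t_j=\langle\eta_j,c\rangle$ is constant. By (6), the compact set $\bigcup_j\eta_j(X)$, on which $\langle\cdot,e\rangle=1$, generates $K^*$. It therefore meets every extreme ray of $K^*$. It lies in the union of the hyperplanes annihilating the nonzero vectors $c-t_je$.

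The exponential cone $\operatorname{cl}\{x\mid x_2>0,\ x_2\exp(x_1/x_2)\le x_3\}$ has a sharp ray through $(-1,0,0)$. Its dual has the extreme rays through $(-1,s-1,\exp(-s))$, $s\in\mathbb R$, and finitely many planes cannot contain them.

For the copositive cone, let $c$ have ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. The matrices $zz^T$ with $z\ge0$ and $z_1z_2=0$ span $c^\perp$, so $c$ spans a sharp ray. Every $zz^T$ with $0\ne z\ge0$ is extreme in the dual cone. Finitely many nonzero quadratic forms cannot have zero sets that cover the orthant. □

## 7 Final remarks

By Proposition 3.1 and Theorem 6.1, the transfer of both calmness and continuous differentiability known for the circular cone can occur, within Definition 2.1, only for cones of the form (2). Conversely, every proper cone defined by an admissible system has a decomposition that transfers calmness and $H$-differentiability. Decompositions that do not satisfy Definition 2.1 are outside the scope of these results. Two questions remain.

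1. We have not claimed that every regular decomposition transfers continuous differentiability. Which of the cones in Theorem 6.1 have a decomposition that does?

2. The proof of Theorem 3.1(a) works when the maps $c_t$ are only locally Lipschitz, but the spaces $Z(u)$ need no longer be linear. Can the cones with such a decomposition be classified?

## References

1. Alfsen, E.M., Shultz, F.W.: Geometry of State Spaces of Operator Algebras. Birkhäuser, Boston (2003)
2. Barnum, H., Hilgert, J.: Strongly symmetric spectral convex bodies are Jordan algebra state spaces. arXiv:1904.03753 (2019)
3. Bùi, H.T., Bùi, M.N., Clason, C.: Convex analysis in spectral decomposition systems. arXiv:2503.14981 (2025)
4. Chang, Y.-L., Yang, C.-Y., Chen, J.-S.: Smooth and nonsmooth analysis of vector-valued functions associated with circular cones. Nonlinear Anal. **85**, 160–173 (2013)
5. Chi, Q.-S.: The isoparametric story, a heritage of Élie Cartan. arXiv:2007.02137 (2020)
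6. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
7. Friedrichs, K.O., Lax, P.D.: Systems of conservation equations with a convex extension. Proc. Natl. Acad. Sci. USA **68**, 1686–1688 (1971)
8. Gowda, M.S.: Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640 (2019)
9. Gowda, M.S., Ravindran, G.: Algebraic univalence theorems for nonsmooth functions. J. Math. Anal. Appl. **252**, 917–935 (2000)
10. Heintze, E., Liu, X.: Homogeneity of infinite dimensional isoparametric submanifolds. Ann. Math. **149**, 149–181 (1999)
11. Lewis, A.S.: Group invariance and convex matrix analysis. SIAM J. Matrix Anal. Appl. **17**, 927–949 (1996)
12. Lu, Y., Yang, C.-Y., Chen, J.-S., Qi, H.-D.: The decompositions with respect to two core non-symmetric cones. J. Glob. Optim. **76**, 155–188 (2020)
13. Lytchak, A., Wilking, B.: Smoothness of submetries. arXiv:2411.15324 (2024)
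14. Miao, X.-H., Lu, Y., Chen, J.-S.: From symmetric cone optimization to nonsymmetric cone optimization: spectral decomposition, nonsmooth analysis, and projections onto nonsymmetric cones. Pac. J. Optim. **14**, 399–419 (2018)
15. Miao, X.-H., Qi, N., Chen, J.-S.: Projection formula and one type of spectral factorization associated with $p$-order cone. J. Nonlinear Convex Anal. **18**, 1699–1705 (2017)
16. Palais, R.S., Terng, C.-L.: Critical Point Theory and Submanifold Geometry. Lecture Notes in Mathematics, vol. 1353. Springer, Berlin (1988)
17. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
18. Terng, C.-L.: Isoparametric submanifolds and their Coxeter groups. J. Differ. Geom. **21**, 79–107 (1985)
19. Terng, C.-L.: Convexity theorem for isoparametric submanifolds. Invent. Math. **85**, 487–492 (1986)
20. Thorbergsson, G.: Isoparametric foliations and their buildings. Ann. Math. **133**, 429–446 (1991)
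21. Vanderbauwhede, A.: Centre manifolds, normal forms and elementary bifurcations. Dyn. Rep. **2**, 89–169 (1989)
22. Zhou, J., Chang, Y.-L., Chen, J.-S.: The $H$-differentiability and calmness of circular cone functions. J. Glob. Optim. **63**, 811–833 (2015)
23. Zhou, J.-C., Chen, J.-S.: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. **14**, 807–816 (2013)
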